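\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage{hyperref}
\setenumerate[1]{label=\textup{(\arabic*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\DC}{DC}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\PEff}{PEff}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\ES}{E_{\mathcal S}}
\newcommand{\ED}{E_{\mathcal D}}
\newcommand{\EP}{E^{\otimes}_{\mathcal D}}

\begin{document}

\title{A short proof of the vectorial penalisation theorem for proper efficiency in real linear-topological spaces}
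\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns vector optimisation problems in real linear-topological spaces in which a constraint is traded for one additional objective. G\"unther, K\"obis, Schm\"olling and Tammer related the Henig-properly efficient solutions of the constrained problem to those of two unconstrained problems. We derive their main theorem, with unchanged hypotheses and conclusions, from a single comparison lemma. The lemma is proved by taking the preimage of the interior of a cone under a continuous linear map.
\end{abstract}

\section{Introduction}

The subject of this paper is the minimisation of a vector function $f$ over a subset $\cS$ of its domain $\cD$, where the image space is a linear-topological space ordered by a cone $C$ (see \cite{Jahn} for the general theory). A classical way to remove the constraint is to add to $f$ a scalar penalty $\nu$ multiplied by a fixed positive vector; see \cite{White,Ye}. Vectorial penalisation keeps $\nu$ as a separate objective, and seeks to recover the constrained solutions from the solutions for $f$ and for $(f,\nu)$ on all of $\cD$.

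For efficient, weakly efficient and strictly efficient solutions, this approach was developed in \cite{GT16,GT18} for finitely many objectives and in \cite{GKST23} for general image spaces. The effect of an additional objective on the solution sets of a multicriteria problem had been examined earlier, for instance by Fliege \cite{Fliege}. Recently, G\"unther, K\"obis, Schm\"olling and Tammer \cite{GKST26} treated proper efficiency in the sense of Henig \cite{Henig}. Their main result \cite[Theorem~4.20]{GKST26} gives inclusions between the three solution sets and conditions under which they become equalities.

Their proof, the only one known to us, has three stages. It first relates the dilating cones of $C$ to those of $C\times\R_\geq$, by computing the interiors of sections and of sheared products of convex sets. It then uses intersections of dilating cones and a reformulation through weak efficiency to characterise, in two separate theorems, the solutions gained and the solutions lost by penalisation. The main result is deduced from these characterisations.

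We replace the first two stages by one observation: proper efficiency can be pulled back along any strictly positive continuous linear map, even in the presence of a remainder that is least at the point in question (Lemma~\ref{lem:comparison}). Removing the penalty and adding it are then the same operation, performed with the maps
\[
v\mapsto(v,0)\qquad\text{and}\qquad(v,t)\mapsto v+tc,\quad c\in C\setminus\{0\}.
\]
No interior has to be computed, because the preimage of an open set is open. The proof starts from the definitions and relies on no cited result. What it owes to earlier work is recorded in Remarks~\ref{rem:classical} and~\ref{rem:source}.

Section~\ref{sec:prelim} fixes the notation and recalls one elementary fact about cones. Section~\ref{sec:concepts} contains the solution concepts and the comparison lemma. In Section~\ref{sec:pen} we specialise the lemma to penalisation, and then state and prove the theorem. Section~\ref{sec:concl} concludes.

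\section{Preliminaries}\label{sec:prelim}

All linear-topological spaces are real; they need not be Hausdorff or locally convex. Products carry the product topology. We write $\inte A$ and $\bd A$ for the interior and the boundary of a set $A$, and $\R_\geq\coloneqq[0,\infty)$.

A nonempty set $K$ is a \textbf{convex cone} if $K+K\subseteq K$ and $\lambda K\subseteq K$ for all $\lambda\geq0$. We call it an \textbf{ordering cone} if it is also nontrivial and pointed, that is, $K\neq\{0\}$ and $K\cap(-K)=\{0\}$. A linear map $T$ between spaces with ordering cones $K$ and $L$ is \textbf{strictly positive} if it maps $K\setminus\{0\}$ into $L\setminus\{0\}$.

The following standard fact is all that we need about interiors.

\begin{lemma}\label{lem:cone}
Let $H\neq W$ be a convex cone in a linear-topological space $W$, and let $\lambda>0$. Then
\[
\inte H+H\subseteq\inte H,\qquad \lambda\inte H\subseteq\inte H,\qquad 0\notin\inte H.
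\]
\end{lemma}
\begin{proof}
The sets $\inte H+H$ and $\lambda\inte H$ are open and contained in $H$. Neighbourhoods of $0$ are absorbing, so a cone that contains one equals $W$.
\end{proof}

\section{Solution concepts in vector optimisation}\label{sec:concepts}

In this section, $Z$ and $W$ are linear-topological spaces with ordering cones $K$ and $L$, respectively, $M\subseteq\cD$ are nonempty sets, and $g:\cD\to Z$ and $h:\cD\to W$ are arbitrary functions.

\subsection{Proper efficiency}

We use Henig's concept \cite{Henig} in the form adopted in \cite{GKST26}.

\begin{definition}
For $H\subseteq Z$, the set of \textbf{efficient} points of $g$ on $M$ with respect to $H$ is
\[
\Eff(g,M,H)\coloneqq\{x\in M\mid g(x)-g(y)\notin H\setminus\{0\}\ \text{for all }y\in M\}.
\]
The family $\DC(K)$ of \textbf{dilating cones} of $K$ consists of all convex cones $H\subsetneq Z$ with $K\setminus\{0\}\subseteq\inte H$. The set of \textbf{Henig-properly efficient} points is
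\[
\PEff(g,M,K)\coloneqq\bigcup_{H\in\DC(K)}\Eff(g,M,H).
\]
\end{definition}

\subsection{Relationships between two vector optimisation problems}

The next lemma transfers proper efficiency from one objective function to another.

\begin{lemma}[Comparison lemma]\label{lem:comparison}
Let $T:Z\to W$ be linear, continuous and strictly positive, and put $r\coloneqq T\circ g-h$. Let $x\in M$ satisfy
\begin{equation}\label{eq:least}
r(y)-r(x)\in L\qquad\text{for all }y\in M.
\end{equation}
If $x\in\PEff(h,\cD,L)$, then $x\in\PEff(g,M,K)$.
\end{lemma}
\begin{proof}
Choose $H\in\DC(L)$ with $x\in\Eff(h,\cD,H)$, and let
\[
V\coloneqq T^{-1}(\inte H).
\]
The set $V$ is open by continuity and contains $K\setminus\{0\}$ by strict positivity. By linearity and Lemma~\ref{lem:cone}, it is closed under sums and positive multiples and does not contain $0$. Hence $V\cup\{0\}$ is a convex cone. For $k\in K\setminus\{0\}$ this cone omits $-k$, since otherwise $0=k+(-k)\in V$. Therefore $V\cup\{0\}\in\DC(K)$.

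If some $y\in M$ satisfied $g(x)-g(y)\in V$, then \eqref{eq:least}, the inclusion $L\subseteq H$ and Lemma~\ref{lem:cone} would give
\[
h(x)-h(y)=T\bigl(g(x)-g(y)\bigr)+\bigl(r(y)-r(x)\bigr)\in\inte H+H\subseteq H\setminus\{0\},
\]
contrary to the choice of $H$. Thus $x\in\Eff(g,M,V\cup\{0\})$.
\end{proof}

\begin{remark}\label{rem:classical}
For $W=\R$, $L=\R_\geq$, $M=\cD$ and $r=0$, the lemma says that minimisers of a strictly positive linear scalarisation are properly efficient. This is classical and goes back to Geoffrion \cite{Geoffrion} for weighted sums. The proof above is the usual half-space argument for that fact, with a vector-valued map and a remainder. Taking preimages of cones is also the familiar way to reduce polyhedral orders to the componentwise order \cite{SNT}. For proper efficiency under transformations of finitely many objectives, see \cite[Section~4]{ZS}.
\end{remark}

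\section{Vectorial penalisation}\label{sec:pen}

From now on we work under the standing assumptions of \cite{GKST26}:
\begin{equation}\label{ass}\tag{$A^\otimes$}
\begin{cases}
X,Y\ \text{linear-topological spaces},\quad \emptyset\neq\cS\subseteq\cD\subseteq X,\\
C\subseteq Y\ \text{an ordering cone},\\
f:\cD\to Y,\quad \nu:\cD\to\R,\quad f^\otimes\coloneqq(f,\nu).
\end{cases}
\end{equation}
Then $C\times\R_\geq$ is an ordering cone in $Y\times\R$. The solution sets of the constrained, the unconstrained and the penalised problem are abbreviated as
\[
\ES\coloneqq\PEff(f,\cS,C),\quad
\ED\coloneqq\PEff(f,\cD,C),\quad
\EP\coloneqq\PEff(f^\otimes,\cD,C\times\R_\geq).
\]
The interior and the boundary of $\cS$ are taken in $X$.

\subsection{Penalisation functions}

Two conditions on the level sets of $\nu$ occur in the theorem, and we keep their labels from \cite{GKST26}. In the first one, $\cU$ is any set with $\cS\cup\bd\cS\subseteq\cU\subseteq\cD$.
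\begin{align}
&\forall x\in\bd\cS:\ \{y\in\cU\mid\nu(y)\leq\nu(x)\}=\cS,\tag{A1}\label{A1}\\
&\forall x\in\cS:\ \{y\in\cD\mid\nu(y)=\nu(x)\}=\{y\in\cD\mid\nu(y)\leq\nu(x)\}=\cS.\tag{A3}\label{A3}
\end{align}

\subsection{Adding and removing the penalisation term}

Three choices of $T$ in the comparison lemma connect the three problems.

\begin{corollary}\label{cor:transfer}
Assume \eqref{ass} and let $x\in\cS$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{it:restrict} If $x\in\ED$, then $x\in\ES$.
\item\label{it:remove} If $x\in\EP$ and $x$ maximises $\nu$ on $\cS$, then $x\in\ES$.
\item\label{it:add} If $x\in\ED$ and $x$ minimises $\nu$ on $\cD$, then $x\in\EP$.
\end{enumerate}
\end{corollary}
\begin{proof}
Fix $c\in C\setminus\{0\}$. With $Y$ ordered by $C$ and $Y\times\R$ ordered by $C\times\R_\geq$, apply Lemma~\ref{lem:comparison} to the following data:
\[
\renewcommand{\arraystretch}{1.2}
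\begin{array}{c|ccc|l|l}
 & h & g & M & T & r(y)\\ \hline
\text{(a)} & f & f & \cS & v\mapsto v & 0\\
\text{(b)} & f^\otimes & f & \cS & v\mapsto(v,0) & (0,-\nu(y))\\
\text{(c)} & f & f^\otimes & \cD & (v,t)\mapsto v+tc & \nu(y)\,c
\end{array}
\]
All three maps are linear and continuous, and the first two are clearly strictly positive. So is the third: if $v\in C$ and $t\geq0$, then $v+tc\in C$, and $v+tc=0$ forces $tc\in C\cap(-C)=\{0\}$, whence $t=0$ and $v=0$. Condition \eqref{eq:least} is trivial in (a), and in (b) and (c) it is precisely the hypothesis on $\nu$.
\end{proof}

\begin{remark}\label{rem:source}
The three implications are not new: they follow from Theorems~3.11, 4.10 and~4.13 of \cite{GKST26}. The cones behind them also appear there. Up to boundary points, the cone $V\cup\{0\}$ is the zero-level section used in that paper in case (b), and the cone $H^\otimes_c$ of \cite[Definition~4.3]{GKST26} in case (c). Our contribution is to obtain both as preimages of $\inte H$ and to treat them by one argument. This removes the need for the following parts of \cite{GKST26}:
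\begin{itemize}
\item the results on interiors of products and sections and on the shear map (Lemmas~2.2 and~2.10, Propositions~2.6, 2.9 and~2.11);
\item intersections of dilating cones and the passage through weak efficiency (Lemmas~2.1 and~3.9, Propositions~3.4(1) and~3.10);
\item the structure theory of $\DC(C\times\R_\geq)$ (Lemma~4.5, Corollary~4.6, Proposition~4.8);
\item the characterisations of gained and lost solutions (Theorems~4.10 and~4.13).
\end{itemize}
\end{remark}

The hypotheses on $\nu$ in Corollary~\ref{cor:transfer} cannot be dropped.

\begin{example}
Let $X=Y=\R$, $C=\R_\geq$, $\cS=\cD=[0,1]$ and $f(x)=x$, so that $\ES=\ED=\{0\}$. For $\nu(x)=-x$, the dilating cone $\{(v,t)\mid v+t>0\}\cup\{0\}$ shows that $\EP=[0,1]\not\subseteq\ES$. For $\nu(x)=-\sqrt x$, which is the choice in \cite[Example~4.17]{GKST26}, we have $0\notin\EP$. Indeed, each dilating cone of $\R_\geq\times\R_\geq$ is a neighbourhood of $(0,1)$, so it contains $f^\otimes(0)-f^\otimes(y)=\sqrt y\,(-\sqrt y,1)$ for small $y>0$.
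\end{example}

\subsection{Relationships between the solution sets}

We can now prove all assertions of the main theorem of \cite{GKST26}.

\begin{theorem}[{\cite[Theorem~4.20]{GKST26}}]\label{thm:main}
Assume \eqref{ass}.
\begin{enumerate}
\item We have
\[
\Bigl(\argmax_{x\in\cS}\nu(x)\Bigr)\cap\cS\cap\EP\subseteq\ES.
\]
\item If $\cS$ is closed and \eqref{A1} holds, then
\begin{align}
\ES&\supseteq(\inte\cS\cap\ED)\cup(\bd\cS\cap\EP),\label{eq:decInt}\\
\ES&\supseteq(\cS\cap\ED)\cup(\bd\cS\cap\EP).\label{eq:dec}
\end{align}
\item Suppose that \eqref{A3} holds. Then
\begin{equation}\label{eq:chain}
\cS\cap\ED\subseteq\cS\cap\EP\subseteq\ES.
\end{equation}
If $\cS\cap\ED=\ES$, then
\begin{equation}\label{eq:exact}
\ES=\cS\cap\EP.
\end{equation}
If $\cS$ is closed, then \eqref{eq:decInt} and \eqref{eq:dec} hold. If $\cS$ is closed, \eqref{eq:exact} holds and
\begin{equation}\label{eq:boundary}
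\ES\setminus\ED\subseteq\bd\cS,
\end{equation}
then both \eqref{eq:decInt} and \eqref{eq:dec} are equalities.
\end{enumerate}
\end{theorem}
\begin{proof}
The letters (a), (b), (c) refer to Corollary~\ref{cor:transfer}.
\begin{enumerate}[leftmargin=*]
\item This is (b).

\item Each point of $\bd\cS$ lies in $\cS$ and, by \eqref{A1}, maximises $\nu$ on $\cS$. So (a) and (b) give \eqref{eq:dec}, which implies \eqref{eq:decInt}.

\item By \eqref{A3}, the function $\nu$ is constant on $\cS$ and takes larger values on $\cD\setminus\cS$. Each point of $\cS$ therefore minimises $\nu$ on $\cD$ and maximises $\nu$ on $\cS$, so (c) and (b) give \eqref{eq:chain}. If the outer sets in \eqref{eq:chain} coincide, we obtain \eqref{eq:exact}.

Let $\cS$ be closed. Then $\bd\cS\subseteq\cS$, so \eqref{eq:chain} yields \eqref{eq:dec} and \eqref{eq:decInt}. Suppose also that \eqref{eq:exact} and \eqref{eq:boundary} hold, and let $x\in\ES$. If $x\in\bd\cS$, then $x\in\EP$ by \eqref{eq:exact}. Otherwise $x\in\inte\cS$, and $x\in\ED$ by \eqref{eq:boundary}. In either case $x$ belongs to the right-hand sides of both \eqref{eq:decInt} and \eqref{eq:dec}.\qedhere
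\end{enumerate}
\end{proof}

\begin{remark}
For closed $\cS$ and under \eqref{A3}, conditions \eqref{eq:exact} and \eqref{eq:boundary} are also necessary for equality in \eqref{eq:decInt} or \eqref{eq:dec}. Indeed, both right-hand sides lie in $\ED\cup\bd\cS$ and, by \eqref{eq:chain}, in $\cS\cap\EP\subseteq\ES$. Cone convexity of $f$ is not a hypothesis of the theorem. In \cite[Theorem~3.12]{GKST26} it serves to verify \eqref{eq:boundary} and, under a further assumption, the equality $\cS\cap\ED=\ES$.
\end{remark}

\section{Conclusions}\label{sec:concl}

The vectorial penalisation theorem for Henig-proper efficiency follows in full from the fact that dilating cones can be pulled back along strictly positive continuous linear maps. The embedding $v\mapsto(v,0)$ removes the penalty at points where it is largest, and the map $(v,t)\mapsto v+tc$ adds it at points where it is smallest. This also explains the two level-set conditions. Under \eqref{A1}, boundary points maximise $\nu$ on $\cS$, so the penalty can be removed there. Under \eqref{A3}, every feasible point both maximises $\nu$ on $\cS$ and minimises it on $\cD$, so both operations are available throughout $\cS$.

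\end{document}
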